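# THE REDUCED BFGS METHOD WITH LONGITUDINAL SEARCH CAN FAIL ON STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Résumé.** On construit deux problèmes réguliers à trois variables, avec un critère fortement convexe et une contrainte convexe, sur lesquels l'algorithme sécant réduit de Gilbert ne s'accumule qu'en des points admissibles non stationnaires. L'échec a lieu pour un ouvert de données initiales, quelles que soient les règles d'interpolation et d'extrapolation. Pour des points restant dans un compact du domaine, on précise aussi quelle croissance des matrices, ou du nombre de points de brisure dans le cas convexe, rend un échec possible.

**Abstract.** We construct two smooth problems in three variables, with a strongly convex objective and one convex constraint function, on which Gilbert's reduced secant algorithm accumulates only at feasible nonstationary points. The first is the projection of a point onto a plane, with a varying null space basis. The second uses the orthonormalized elimination basis. Failure occurs from an open set of initial points and matrices, for all interpolation and extrapolation rules. When the generated points stay in a compact subset of the domain, we also find two thresholds. A nondecreasing bound $M_k$ on the Hessian approximations guarantees that the stopping test is met if and only if $\sum 1/M_k=\infty$. Under convexity assumptions satisfied by the examples, $o(\log k)$ breakpoints in the $k$-th search give the same guarantee, whereas $O(\log k)$ suitably placed breakpoints can cause failure.

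## 1. Introduction

We consider the problem

$$\min\{f(x): x\in\omega,\ c(x)=0\}, \tag{1.1}$$

with $\omega\subset\mathbb R^n$ open and convex, $f$ and $c:\omega\to\mathbb R^m$ smooth, and a surjective constraint Jacobian $A(x)$. We are given a smooth right inverse $A(x)^-$ of $A(x)$ and a smooth basis $Z(x)^-$ of its kernel. The reduced gradient and the multiplier estimate are

$$g(x):=(Z(x)^-)^T\nabla f(x),\qquad \lambda(x):=-(A(x)^-)^T\nabla f(x).$$

Our subject is algorithm (3.7) of Gilbert (1988). Its merit function is $\theta_k:=f+\mu_k^Tc+p_k\|c\|$, where we take the Euclidean norm. Its constants include $\alpha,\beta\in\,]0,1[$, $0<\alpha_1<1/2$ and $\alpha_1<\alpha_2<1$.

An iteration begins with the transversal step $y_k:=x_k-\rho_kA(x_k)^-c(x_k)$. Here $\rho_k$ is the first of $1,\beta,\beta^2,\dots$ for which $y_k\in\omega$ and

$$\theta_k(y_k)\le\theta_k(x_k)+\alpha\rho_k\big[(\lambda(x_k)-\mu_k)^Tc(x_k)-p_k\|c(x_k)\|\big]. \tag{1.2}$$

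Let $d_k:=-H_kg(y_k)$, with $H_k$ symmetric positive definite. The *longitudinal search* chooses numbers $0=\tau_k^0<\tau_k^1<\cdots$ and follows the broken line

$$y_k^0:=y_k,\qquad y_k^{l+1}:=y_k^l+(\tau_k^{l+1}-\tau_k^l)\,Z(y_k^l)^-d_k. \tag{1.3}$$

Each $y_k^l$ must lie in $\omega$ and satisfy

$$\theta_k(y_k^l)\le\theta_k(y_k)+\alpha_1\tau_k^l\,g(y_k)^Td_k. \tag{1.4}$$

The search ends at the first of these points for which

$$g(y_k^l)^Td_k\ge\alpha_2\,g(y_k)^Td_k. \tag{1.5}$$

That point is $x_{k+1}$, its parameter is $\tau_k$, and $l_k$ is the number of intermediate points, or *breakpoints*. We call any search with these properties *admissible*. Gilbert produces the $\tau_k^l$ with an interpolation function $J$ and an extrapolation function $E$, subject to his conditions (2.13)-(2.17). By his theorem 2.1, such a search is finite unless the merit function tends to $-\infty$ along the breakpoints or these converge to the boundary of $\omega$.

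Finally, $H_{k+1}:=\mathcal B(H_k,\gamma_k,\delta_k)$, where $\gamma_k:=g(x_{k+1})-g(y_k)$, $\delta_k:=\tau_kd_k$ and

$$\mathcal B(H,\gamma,\delta):=\Big(I-\frac{\delta\gamma^T}{\gamma^T\delta}\Big)H\Big(I-\frac{\gamma\delta^T}{\gamma^T\delta}\Big)+\frac{\delta\delta^T}{\gamma^T\delta}. \tag{1.6}$$

The stopping test compares $\epsilon_k:=\|g(y_k)\|+\|c(x_{k+1})\|$ with a tolerance, which we set to zero to study infinite sequences. The parameters satisfy

$$p_k\ge\|\lambda(x_k)-\mu_k\|+\underline p_k,\qquad \underline p_k>0. \tag{1.7}$$

The margin $\underline p_k$ is divided by a constant, or $\mu_k$ is reset to $\lambda(x_k)$ together with $p_k$, only after the best value of $\epsilon_k$ has dropped by a fixed factor. Otherwise $p_k$ is raised, if necessary, to the least power of ten satisfying (1.7). These rules have the following consequence.

**(P)** As long as $\epsilon_k$ is bounded away from zero and $\lambda(x_k)$ is bounded, $\mu_k$, $p_k$, $1/\underline p_k$ and the number of their changes are bounded. The bounds depend only on those two bounds, on an upper bound for $\epsilon_0$, and on the constants of the algorithm.

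Gilbert's global convergence theorem assumes that $(H_k)$ and $(H_k^{-1})$ are bounded. Without constraints, Powell (1976) showed that convexity and Wolfe's conditions make such an assumption unnecessary. Since (1.4)-(1.5) are designed to reproduce Wolfe's conditions, one may hope for the same result here.

Related positive results exist. Byrd and Nocedal (1991) analyse reduced BFGS methods with an update criterion. Ring and Wirth (2012) and Huang, Gallivan and Absil (2015) treat manifolds, assuming convexity of the objective composed with the retraction. Jin and Yu (2026) treat linear constraints with a method equivalent to using a constant basis. For later developments of the search itself, see Gilbert (1991, 1997) and Armand and Gilbert (2000).

The BFGS counterexamples of Powell (1984), Dai (2002, 2013), Mascarenhas (2004, 2014) and Diao (2026) exhibit particular orbits on nonconvex functions. The strongly convex counterexample of Liu et al. (2026) concerns the DFP formula with chosen step-sizes.

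The aim of this paper is to show that Powell's theorem does not extend to the longitudinal search, and to determine how much of it remains. Theorem 3.1 gives failure on strongly convex problems, from an open set of initial data and for every $J$ and $E$. Section 4 gives the thresholds on the matrices and on the breakpoints.

From Powell, Dai and Mascarenhas we borrow the idea of iterates that flatten onto a level set and look periodic after an anisotropic scaling. The additional mechanism is specific to (1.3). When the search direction is almost tangent to a level set, strong convexity and (1.4) force all the pieces to be short. The search then ends near the first point where (1.5) holds, whatever $J$ and $E$ are. This leads to a limit iteration, which we design to have an attracting cycle.

## 2. The limit iteration

Write $\sigma:=\alpha_2$ and $\mathcal I:=[-5/4,5/4]$. Given a smooth even function $a>0$ and a smooth odd function $u$, put

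$$G(s):=a(s)\,(-u(s),1)^T.$$

A *state* is a pair $(s,K)$, where $K$ is symmetric positive definite of order 2. Let $d:=-KG(s)$, with components $d^{(1)},d^{(2)}$, and let

$$\psi(\tau):=\big(G(s+\tau d^{(1)})-\sigma G(s)\big)^Td. \tag{2.1}$$

Then $\psi(0)<0$. The state is *regular* if $\psi$ has a first positive root $\tau_*$, if $\psi'(\tau_*)>0$, and if $s$ and $s_+:=s+\tau_*d^{(1)}$ are interior to $\mathcal I$. Regular states form an open set, on which $\tau_*$ and the map

$$T(s,K):=\big(s_+,\ \mathcal B(K,\,G(s_+)-G(s),\,\tau_*d)\big)$$

are smooth.

To compute $T$, we introduce

$$q:=d^{(2)}/d^{(1)},\qquad v:=(-q,1)^T,\qquad e:=a\,(u-q),\qquad \zeta:=e/(v^TKv).$$

Here $a,u,G$ are evaluated at $s$, and a subscript $+$ will refer to the next state. We have $v^TKG=0$ and $G^TKG=e\,d^{(1)}$. Hence $(s,\zeta,e,d^{(1)})$ are local coordinates for the state. The numbers $e$, $\zeta$ and $h:=s_+-s$ have the sign of $d^{(1)}$.

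**Lemma 2.1.** *For a regular state, let $w:=(a_+-\sigma a)/(1-\sigma)$, and suppose that $\tilde\zeta:=\sigma\zeta+w(a_+-a)/h\neq0$. Then*

$$u_+=u-e\Big(\frac1a-\frac\sigma{a_+}\Big),\qquad \zeta_+=\tilde\zeta,\qquad e_+\zeta_+=e\Big(\sigma^2\zeta+\frac{(1-\sigma)w^2}{h}\Big).$$

*Proof.* The equation $\psi(\tau_*)=0$ reads $a_+(u_+-q)=\sigma e$, which is the first formula. With $\iota:=(1-\sigma)e\,(1,0)^T$, we have

$$G_+=a_+v-\frac{\sigma}{1-\sigma}\iota,\qquad \gamma=(a_+-a)v+\iota,\qquad \delta=h(1,q)^T.$$

By (1.6), the quadratic form of $K_+$ at the vector $rv+t\iota$ equals

$$\frac e\zeta\big(r-t(a_+-a)\big)^2+(1-\sigma)eh\,t^2.$$

So $v+t\iota$ is $K_+$-orthogonal to $G_+$ exactly when $w(1-t(a_+-a))=\sigma\zeta ht$, that is, when $t=w/(h\tilde\zeta)$. This vector is $v_+$. It follows that

$$e_+=e\big(\sigma+(1-\sigma)a_+t\big)=\frac e{\tilde\zeta}\Big(\sigma^2\zeta+\frac{(1-\sigma)w^2}h\Big).$$

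Since $1-t(a_+-a)=\sigma\zeta/\tilde\zeta$, the same quadratic form gives $v_+^TK_+v_+=e_+/\tilde\zeta$. ∎

We look for a cycle whose positions are $-1,\ \bar s_1,\ 1,\ -\bar s_1$, with $0<\bar s_1<1$.

**Theorem 2.2.** *For every $\sigma\in\,]0,1[$, the functions $a$ and $u$ can be chosen with $\sigma<a<1/\sigma$ so that $T$ has a regular orbit of period four, at which the derivative of $T^4$ has spectral radius less than one.*

*Proof.* The map $T$ commutes with the reflection $(s,K)\mapsto(-s,\Sigma K\Sigma)$, where $\Sigma:=\mathrm{diag}(-1,1)$. This reflection changes the signs of $\zeta,e,u$. It is therefore enough to study two steps followed by the reflection.

Index three successive states by $0,1,2$. Suppose that the steps $h_0,h_1$ are positive, that $a_0<a_1$, and that $\sigma a_1<a_2<a_1$. Set

$$X_i:=\frac{(a_{i+1}-\sigma a_i)\,|a_{i+1}-a_i|}{(1-\sigma)h_i},\qquad Y_i:=\frac{(a_{i+1}-\sigma a_i)^2}{(1-\sigma)h_i}.$$

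By lemma 2.1, the map $F:(\zeta_0,e_0,u_0)\mapsto(\zeta',e',u'):=-(\zeta_2,e_2,u_2)$ is given by

$$\begin{aligned}
\zeta_1&=\sigma\zeta_0+X_0,& e_1\zeta_1&=e_0(\sigma^2\zeta_0+Y_0),& u_1&=u_0-e_0(1/a_0-\sigma/a_1),\\
\zeta'&=X_1-\sigma\zeta_1,& e'\zeta'&=e_1(\sigma^2\zeta_1+Y_1),& u_2&=u_1-e_1(1/a_1-\sigma/a_2).
\end{aligned} \tag{2.2}$$

*1) A fixed point.* Freeze $a_0=a_2=1$, $a_1=b\in\,]1,1/\sigma[$, and $h_0,h_1$ with $h_0+h_1=2$. Let $t:=X_1/X_0>\sigma$. The equation $\zeta'=\zeta_0$ gives $\zeta_0=(X_1-\sigma X_0)/(1+\sigma^2)$, and then $e'/e_0$ equals

$$R(b,t):=\Big(\sigma^2+\frac{b-\sigma}{b-1}\,\frac{1+\sigma^2}{t-\sigma}\Big)\Big(\sigma^2+\frac{1-\sigma b}{b-1}\,\frac{(1+\sigma^2)t}{1+\sigma t}\Big).$$

At $(b,t)=(1/\sigma,\ \sigma/(1-\sigma))$, we have $R=1$ and $\partial_tR<0$. So, for $b$ slightly less than $1/\sigma$, there is a nearby $t$ with $R=1$ and $\partial_tR<0$. It is realized by $h_1/h_0=(1-\sigma b)/((b-\sigma)t)$.

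Put $\bar s_1:=1-h_1$. Taking $e_0=1$ and $2u_0=1-\sigma/b+e_1(1/b-\sigma)$, we obtain a fixed point of $F$. Bars will denote its values. As $b\uparrow1/\sigma$, we have $\bar s_1\to1$ and

$$\begin{gathered}
\frac{X_0}{\bar\zeta_0}\to\frac{(1-\sigma)(1+\sigma^2)}{\sigma^2},\qquad \frac{X_1}{\bar\zeta_0}\to\frac{1+\sigma^2}\sigma,\qquad \frac{Y_0}{\bar\zeta_0}\to\frac{1-\sigma^4}{\sigma^2},\qquad \frac{Y_1}{\bar\zeta_0}\to0,\\
\bar e_1\to\frac1{1-\sigma+\sigma^2}>1,\qquad \bar u_0=-\bar u_2\to\frac{1-\sigma^2}2,\qquad \bar u_1\to-\frac{1-\sigma^2}2.
\end{gathered} \tag{2.3}$$

*2) The functions near the cycle.* Near $\bar s_1$ and $\bar s_2:=1$, define $u$ and $a$ by

$$s=\bar s_i-\nu_i(u-\bar u_i),\qquad a=\bar a_i\,(u/\bar u_i)^\kappa\qquad(i=1,2). \tag{2.4}$$

Parity defines them near $-\bar s_1$ and $-1$. By the implicit function theorem, (2.2) and (2.4) define a map $F$ that depends smoothly on $(\kappa,\nu_1,\nu_2)$ in a full neighborhood of zero. Its fixed point does not move with these parameters.

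At zero parameters, the $a_i$ and $h_i$ are frozen. The Jacobian of $F$ is then triangular, with simple eigenvalues $-\sigma^2$, $\Lambda_+=1$ and $\Lambda_-=-1$. We claim that, at zero parameters and for $b$ close to $1/\sigma$,

$$\partial_\kappa\Lambda_+=0,\qquad \partial_{\nu_1}\Lambda_+<0,\qquad \partial_\kappa\Lambda_->0. \tag{2.5}$$

To first order in the parameters, the variations of $a_i$ and $h_i$ along an eigenvector are obtained by inserting into (2.4) the variations $\delta u_i$ computed at zero parameters.

The eigenvector for $\Lambda_+$ is $(0,1,\bar u_0)$, for which $\delta u_i=\bar u_i$. The $\zeta$ and $e$ rows of the eigenvalue equation show that the derivative of $\Lambda_+$ is the resulting variation of $e'/e_0$, with $\zeta_0$ adjusted to keep $\zeta'=\zeta_0$. The parameter $\kappa$ scales all the $a_i$ by a common factor. It therefore scales all the $X_i,Y_i,\zeta_i$ by a common factor, and leaves $e'/e_0$ unchanged. The parameter $\nu_1$ moves $s_1$ at the rate $-\bar u_1>0$, which increases $t$ and decreases $R$. This proves the first two relations in (2.5).

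The eigenvector for $\Lambda_-$ is $(0,0,\bar u_0)$, for which $\delta u_i=\bar u_0$. Keep its last component fixed, and let a dot denote the coefficient of $\kappa$ in a variation along the perturbed eigenvector. Then

$$\dot h_i=0,\qquad \dot a_0/a_0=1,\qquad \dot a_1/a_1=\bar u_0/\bar u_1,\qquad \dot a_2/a_2=-1.$$

The three rows of the eigenvalue equation are

$$\begin{aligned}
-\dot\zeta_0&=\dot X_1-\sigma\dot X_0-\sigma^2\dot\zeta_0,\\
-\dot e_0-\dot\zeta_0/\bar\zeta_0&=\dot e_0+\big[\log(\sigma^2\zeta_0+Y_0)+\log(\sigma^2+Y_1/\zeta_1)\big]^{\textstyle\cdot},\\
\bar u_0\,\partial_\kappa\Lambda_-&=\big[e_0(1/a_0-\sigma/a_1)+e_1(1/a_1-\sigma/a_2)\big]^{\textstyle\cdot}.
\end{aligned} \tag{2.6}$$

The identity $\bar u_0+\bar u_1=\bar e_1(1-\sigma b)/b$ gives

$$\big[\log(a_2-\sigma a_1)\big]^{\textstyle\cdot}=-1-\sigma\bar e_1/\bar u_1,$$

which remains bounded as $b\uparrow1/\sigma$. Consequently, the second term in each bracket of (2.6) contributes nothing in the limit. For the limiting values we find

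$$\frac{\dot X_0}{X_0}=-\frac{2(1+\sigma+\sigma^2)}{1-\sigma^2},\qquad \frac{\dot Y_0}{Y_0}=-\frac{2(1+\sigma^2)}{1-\sigma^2},\qquad \frac{\dot X_1}{X_1}=-2+\frac{2\sigma\bar e_1}{1-\sigma^2}.$$

Using (2.3), the rows of (2.6) now give, in order,

$$\begin{aligned}
(1-\sigma^2)\,\dot\zeta_0/\bar\zeta_0&=-2(1+\sigma^2)\Big(\frac\sigma{1+\sigma}+\frac{\bar e_1}{1-\sigma^2}\Big)<-2(1+\sigma^2),\\
\dot e_0&=(1+\sigma^2)^2-\tfrac12(1+\sigma^4)\,\dot\zeta_0/\bar\zeta_0,\\
\bar u_0\,\partial_\kappa\Lambda_-&=(1-\sigma^2)\dot e_0-(1+\sigma^2)>1+\sigma^2.
\end{aligned}$$

This proves (2.5).

Fix such a $b$, and take $(\kappa,\nu_1,\nu_2)=(C\nu,\nu,\nu^2)$, with $C$ large and then $\nu>0$ small. All three eigenvalues of $F$ now lie in $]-1,1[$. The fourth coordinate $d^{(1)}$ adds the eigenvalue zero, because the proof of lemma 2.1 shows that the next state does not depend on it locally.

*3) The functions between the points of the cycle.* It remains to ensure that the roots used above are first roots and are simple. The slopes of the two directions are

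$$q_0=\bar u_0-1=\bar u_1-\sigma/b,\qquad q_1=\bar u_1-\bar e_1/b=-\bar u_0-\sigma\bar e_1.$$

At $\bar s_i$, the derivative of $a(u-q_{i-1})$ is $-a\,[1+\kappa(u-q_{i-1})/u]/\nu_i$. This is negative for small $\nu$, so $\psi'(\tau_*)>0$.

The roots are first roots if $u>L$ on $[-1,1[$, where

$$L:=q_0+\sigma/a\ \text{ on }[-1,\bar s_1[,\qquad L:=q_1+\sigma\bar e_1/a\ \text{ on }[\bar s_1,1].$$

After shrinking the neighborhoods in (2.4), extend $a$ to an even function with $1-\varepsilon<a<b+\varepsilon$ everywhere and $a>b-\varepsilon$ on $[0,\bar s_1]$. For small $\varepsilon$, we have $\sigma<a<1/\sigma$ and

$$L(s)\le\bar u_1+O(\varepsilon)<0\quad(|s|<\bar s_1),\qquad L(s)+L(-s)\le\sigma-1+O(\varepsilon)<0\quad(\bar s_1\le s\le1).$$

For an odd $u$, the requirement is $L(s)<u(s)<-L(-s)$ on $[0,1]$, except for equality on the left at $s=1$. The germs (2.4) satisfy it near $\bar s_1$ and $1$. The function $0$ satisfies it near $0$, and a suitable constant does so near any other point. A partition of unity joins these local choices. ∎

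Take a small ball around a point of the cycle, in a norm for which $T^4$ is a contraction, and slightly enlarge its next three images. Their union gives a compact set $\mathcal N$ of regular states such that

$$T(\mathcal N)\subset\operatorname{int}\mathcal N. \tag{2.7}$$

## 3. The examples

We fix $a,u,\mathcal N$ as above. We also fix a positive nondecreasing sequence $(M_k)$ with $\sum1/M_k<\infty$.

### 3.1. A scale function

The series $\sum2^j/M_{2^j}$ converges. Choose a summable sequence $w_j\ge(j+1)^{-2}$ with $w_jM_{2^j}/2^j\to\infty$. For $t>0$, put

$$W(t):=\sum_{j\ge0}\frac{w_j2^j}{t+2^j},\qquad \phi:=-W',\qquad \chi(W(t)):=\phi(t).$$

For $2^j\le t<2^{j+1}$, we have $\phi(t)\ge w_j/(9\cdot2^j)$. Together with termwise comparison, this gives

$$M_k\phi(k)\to\infty,\qquad \phi(Ct)\ge\phi(t)/C^2\quad(C\ge1). \tag{3.1}$$

Moreover, $1/(t\phi)=O(\log^2t)$ and $|\phi^{(r)}|\le(r+1)!\,t^{-r}\phi$. Hence, for $r\ge1$ and $t\to\infty$,

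$$\chi^{(r)}(W(t))=\Big(-\frac1\phi\frac d{dt}\Big)^r\phi=O(\phi^{1-r}t^{-r})=O(t^{-1}\log^{2r-2}t).$$

Thus $\chi$, extended by $\chi(z)=0$ for $z\le0$, is $C^\infty$ and flat at zero. Multiplying it by a cutoff function, we make it compactly supported and as small as we wish in $C^2$, without changing it near zero.

Since $\chi(0)=\chi'(0)=0$, we have, as $z\downarrow0$,

$$\chi(z)=o(z),\qquad \chi\big(z+O(\chi(z))\big)/\chi(z)\to1. \tag{3.2}$$

### 3.2. Two convex problems

We take $n=3$ and $m=1$, and write $x=(\xi_1,\xi_2,\xi_3)=(r\sin s,\ r\cos s,\ \xi_3)$. Let $\Gamma$ be the arc $\{r=1,\ \xi_3=0,\ s\in\mathcal I\}$, and let $Z_1,Z_2$ be the columns of $Z^-$.

In both problems, $f$ will be strongly convex, $c$ convex, and $\lambda>0$ on $\Gamma$. There will be a function $z$ such that $(s,z,c)$ are coordinates near $\Gamma$, with $z=c=0$ on $\Gamma$. Finally, uniformly in $s\in\mathcal I$, as $(z,c)\to0$ with $z>0$,

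$$\begin{gathered}
\big(g^{(1)}/\chi(z),\ g^{(2)}\big)^T\to G(s),\qquad \nabla s^TZ_1\to1,\\
\nabla z^TZ_1=O(\chi(z)),\qquad f=z+O(\chi(z)+|c|).
\end{gathered} \tag{3.3}$$

**Problem I.** Let $\omega:=\mathbb R^3$ and

$$f(x):=\tfrac12\|x-(0,0,1)\|^2-1,\qquad c(x):=\xi_3,\qquad z:=\tfrac12(r^2-1).$$

Take $A^-:=(0,0,1)^T$ and

$$Z_1:=(\cos\varphi,-\sin\varphi,0)^T,\qquad Z_2:=\eta\,(\sin\varphi,\cos\varphi,0)^T. \tag{3.4}$$

Here $\varphi$ and $\eta$ are smooth functions of $(\xi_1,\xi_2)$, with $\sigma<\eta<1/\sigma$. Near $\Gamma$, we prescribe $\varphi=s+\chi(z)a(s)u(s)$ and $\eta=a(s)$. Then $\lambda=1-\xi_3$ and

$$g=r\,\big(\sin(s-\varphi),\ \eta\cos(s-\varphi)\big)^T, \tag{3.5}$$

from which (3.3) follows. The solution is the origin. The basis has orthogonal columns and condition number less than $1/\alpha_2$ everywhere.

**Problem II.** Here the basis is computed from the constraint by a standard rule. Let $\omega:=\{\xi_2>0\}$ and $z:=\xi_3/\sigma$. Choose smooth compactly supported functions $\ell$ and $P$ such that, for $s\in\mathcal I$,

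$$\ell(\sin s)=\big((\sigma a(s))^{-2}-1\big)^{1/2},\qquad \frac d{ds}P(\sin s)=-a(s)u(s).$$

Let $\Phi$ be smooth and convex, zero on $[1/4,\infty[$, with $\Phi'<0$ elsewhere. Define

$$\begin{aligned}
c(x)&:=\tfrac12(\xi_1^2+\xi_2^2+C\xi_3^2-1)-\varepsilon\sin(\xi_3/\varepsilon)\,\ell(\xi_1),\\
f(x)&:=z+\varepsilon'c(x)+\chi(z)P(\xi_1)+\Phi(\xi_2).
\end{aligned}$$

Take $\varepsilon>0$ with $\varepsilon\|\ell''\|_\infty\le1/2$, and then $C$ so large that $c$ is strongly convex on $\mathbb R^3$.

On $\omega$ we have $\partial_2c=\xi_2>0$. Let $A^-:=\nabla c/\|\nabla c\|^2$, and let $Z^-$ be the Gram-Schmidt orthonormalization of the elimination basis

$$(1,\,-\partial_1c/\partial_2c,\ 0)^T,\qquad (0,\,-\partial_3c/\partial_2c,\ 1)^T.$$

Then $\nabla z^TZ_1=0$ everywhere. On $\Gamma$, we have $\nabla c=(\sin s,\cos s,-\ell)^T$, of norm $1/(\sigma a)$. There $Z_1=(\cos s,-\sin s,0)^T$, and the third component of $Z_2$ is $\sigma a$. The term $\varepsilon'c$ does not contribute to $g$, and $\Phi$ vanishes near $\Gamma$. So (3.3) holds.

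On $\Gamma$, $\lambda=\sigma a^2\ell-\varepsilon'$. Choose $\varepsilon'>0$ small, and then $\chi$ small in $C^2$, so that $\lambda>0$ on $\Gamma$, $f$ is strongly convex, and $\partial_3f>0$ on the compact body $\{c\le0\}$.

The minimizer $x_*$ of $f$ on this body lies on its boundary and has a multiplier $\lambda_*>0$. The optimality condition $\Phi'(\xi_2)+(\varepsilon'+\lambda_*)\xi_2=0$ forces $x_*\in\omega$. Thus $x_*$ is the unique solution of (1.1), and it satisfies the second order sufficient conditions.

### 3.3. The behavior of the algorithm

**Theorem 3.1 (nonconvergence).** *Let $\alpha_2\in\,]0,1[$, and let $(M_k)$ be positive and nondecreasing with $\sum1/M_k<\infty$. Consider either of the corresponding problems I and II, with any values of the other constants of the algorithm. There is a nonempty open set of pairs $(x_0,H_0)$ from which, for every $J$ and $E$, all the searches terminate and:*

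*(i) the iterates and breakpoints stay in a compact subset of $\omega$, and $c(x_k)\to0$;*

*(ii) $\|g(y_k)\|\ge\alpha_2$ for all $k$, and no accumulation point of $(x_k)$ is stationary;*

*(iii) $\|H_k\|+\|H_k^{-1}\|=o(M_k)$.*

*Proof.* Put $z_k:=z(x_k)$ and $\chi_k:=\chi(z_k)$. Define the scaled state

$$S_k:=(s_k,K_k):=\big(s(x_k),\,D_kH_kD_k\big),\qquad D_k:=\mathrm{diag}(\chi_k^{1/2},\chi_k^{-1/2}).$$

We show by induction that

$$S_k\in\mathcal N,\qquad 0\le c(x_k)\le\bar C\chi_k,\qquad 0<z_k\le\bar z. \tag{3.6}$$

The constant $\bar C$ is fixed in step 2, and $\bar z$ is then taken small. All $o(1)$ terms refer to $z_k\to0$ and are uniform in the state and in the search. Suppose that (3.6) holds up to $k$. Since $\sigma<a<1/\sigma$, (3.3) and (P) give uniform bounds on the parameters up to that iteration.

*1) The transversal step.* For a trial step-size $\rho\le1$, the change in $\theta_k$ is at most $\rho$ times the bracket in (1.2), plus $O(\rho^2c(x_k)^2)$. By (1.7), $\rho_k=1$ is accepted. Hence $y_k-x_k=O(\chi_k)$ and, by convexity, $0\le c(y_k)=O(\chi_k^2)$.

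Convexity also keeps $c\ge0$ along the tangent pieces (1.3). On them, $\theta_k$ equals $f+(\mu_k+p_k)c$. Since $\mu_k+p_k\ge\lambda(x_k)>0$, this function is at least as strongly convex as $f$.

*2) The pieces are short.* Let $d:=-K_kG(s_k)$, and let $\psi,\tau_*$ be associated with $S_k$ by (2.1). Consider any point $y$ such that

$$s(y)\in\mathcal I,\qquad |z(y)-z_k|+|c(y)|\le C'\chi_k, \tag{3.7}$$

with $C'$ fixed. By (3.2) and (3.3),

$$\big(d_k^{(1)},\,d_k^{(2)}/\chi_k\big)^T=d+o(1),\qquad g(y)^Td_k=\chi_k\big(G(s(y))^Td+o(1)\big). \tag{3.8}$$

In particular $|g(y)^Td_k|\le C_0\chi_k$, where $C_0$ does not depend on $\bar C$ or $C'$ once $\bar z$ is small.

For every small $\varepsilon>0$, compactness of $\mathcal N$ gives a uniform $\varepsilon_1>0$ such that

$$\psi\le-\varepsilon_1\ \text{ on }[0,\tau_*-\varepsilon],\qquad \psi\ge\varepsilon_1\ \text{ on }[\tau_*+\varepsilon,\tau_*+2\varepsilon]. \tag{3.9}$$

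Also, $s_k+\tau d^{(1)}$ stays uniformly inside $\mathcal I$ for $0\le\tau\le\tau_*+2\varepsilon$.

Suppose that $y_k^0,\dots,y_k^l$ satisfy (3.7), that $\tau_k^l\le\tau_*+\varepsilon$, and that a further point is generated. Write $\Delta_i:=\tau_k^{i+1}-\tau_k^i$. Strong convexity gives a constant $m_0>0$ such that

$$\theta_k(y_k^{i+1})\ge\theta_k(y_k^i)+\Delta_i\,g(y_k^i)^Td_k+m_0\Delta_i^2\qquad(i\le l).$$

Summing and using (1.4), we obtain

$$m_0\sum_{i\le l}\Delta_i^2\le C_0\chi_k(\tau_k^l+\Delta_l).$$

Therefore $\sum_{i\le l}\Delta_i^2=O(\chi_k)$, and in particular $\tau_k^{l+1}\le\tau_*+2\varepsilon$. Taylor's formula on each piece, with (3.3) and (3.8), gives

$$\begin{gathered}
s(y_k^{l+1})=s_k+\tau_k^{l+1}d^{(1)}+o(1),\\
|z(y_k^{l+1})-z(y_k)|\le C_1\chi_k,\qquad 0\le c(y_k^{l+1})\le C_1\chi_k.
\end{gathered} \tag{3.10}$$

Again $C_1$ does not depend on $\bar C$ or $C'$. Take $\bar C:=2C_1$, and then $C'$ large enough to cover the transversal step and (3.10). With this choice $y_k^{l+1}$ satisfies (3.7), and the induction on $l$ continues.

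*3) The scaled state follows $T$.* By (3.8)-(3.10), the test (1.5) fails at every generated point with parameter at most $\tau_*-\varepsilon$. It succeeds, at the latest, at the first point with parameter exceeding $\tau_*+\varepsilon$. All the points lie in a compact subset of $\omega$, so the search terminates by Gilbert's theorem 2.1. As $\varepsilon$ is arbitrary, $\tau_k=\tau_*+o(1)$. Hence

$$\hat\gamma:=\chi_k^{-1/2}D_k^{-1}\gamma_k=G(s_+)-G(s_k)+o(1),\qquad \hat\delta:=\chi_k^{-1/2}D_k\delta_k=\tau_*d+o(1).$$

Formula (1.6) gives $D_kH_{k+1}D_k=\mathcal B(K_k,\hat\gamma,\hat\delta)$. Moreover, $z_{k+1}=z_k+O(\chi_k)>0$, and $\chi_{k+1}/\chi_k=1+o(1)$ by (3.2). Consequently

$$S_{k+1}=T(S_k)+o(1).$$

By (2.7), $S_{k+1}\in\mathcal N$. By (3.10), $0\le c(x_{k+1})\le\bar C\chi_{k+1}$.

*4) The level remains small.* The number $V_k:=\theta_k(x_k)=z_k+O(\chi_k)$ lies between $z_k/2$ and $2z_k$. If the parameters are unchanged at the end of iteration $k$, then (1.2), (1.4) and (3.8) give $V_{k+1}\le V_k-\chi_k/C$, with a fixed $C$. Otherwise $V_{k+1}\le2V_k$. By (P), the latter case occurs at most a fixed number $N$ of times. Thus $z_{k+1}\le2^{N+2}z_0$.

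The induction is therefore valid on the nonempty open set

$$S_0\in\operatorname{int}\mathcal N,\qquad 0<c(x_0)<\bar C\chi_0,\qquad 0<z_0<2^{-N-2}\bar z.$$

The decrease of $V_k$ gives $\sum\chi_k<\infty$, so $z_k\to0$. All accumulation points lie on $\Gamma$, where $\|g\|=a>\sigma$. This proves (i) and (ii), for $\bar z$ small.

*5) The growth of the matrices.* Define $t_k$ by $W(t_k)=z_k$. By (3.2),

$$t_{k+1}-t_k=\int_{z_{k+1}}^{z_k}\frac{dz}{\chi(z)}=O(1).$$

So $t_k=O(k)$, and (3.1) gives $M_k\chi_k=M_k\phi(t_k)\to\infty$. Since $S_k\in\mathcal N$, we have $\|H_k\|+\|H_k^{-1}\|=O(1/\chi_k)$. This proves (iii). ∎

We make two remarks on the scope of this theorem.

1) The functions $J$ and $E$ were used only for termination, so the conclusions hold for all admissible searches. The proof also allows $c(x_0)=0$, in which case every iterate of problem I is feasible.

2) The initial matrices in the open set are ill-conditioned. Openness concerns the initial data. We do not claim that failure persists under all small perturbations of $f$, $c$ and $Z^-$.

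## 4. Convergence results

We now bound the extent to which such examples can be strengthened. The proof of the next theorem uses the trace and determinant technique of Powell (1976). The series in its part (i) is familiar from trust region methods; see Toint (1988).

**Theorem 4.1 (global convergence).** *Suppose that the algorithm, with admissible searches, generates an infinite sequence with $g(y_k)\neq0$. Suppose also that all the points $x_k$ and $y_k^l$ lie in a compact subset of $\omega$. Then $\liminf\epsilon_k=0$ in each of the following cases:*

*(i) $\|H_k^{-1}\|\le M_k$, where $(M_k)$ is nondecreasing and $\sum1/M_k=\infty$;*

*(ii) $l_k=o(\log k)$, $f$ is strongly convex, and either $c$ is affine, or $m=1$, $c$ is convex, $c(x_0)\ge0$ and $\lambda(x_k)\ge0$ for all $k$.*

*Proof.* Suppose that $\inf\epsilon_k>0$. Write $g_k:=g(y_k)$ and $B_k:=H_k^{-1}$. By (P), the merit function is eventually fixed. It is bounded below on the iterates, so

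$$\sum\rho_k\|c(x_k)\|<\infty,\qquad \sum\tau_k\,g_k^TH_kg_k<\infty. \tag{4.1}$$

For large $k$, the trial step-size $\rho_k/\beta$ thus gives a point of $\omega$ close to $x_k$. If it were rejected, Taylor's formula and (1.7) would bound $\rho_k\|c(x_k)\|$ below by a positive constant. Hence $\rho_k=1$ eventually, $c(x_k)\to0$, and $\inf\|g_k\|>0$.

The identity $\det B_{k+1}=\det B_k\cdot\gamma_k^T\delta_k/\delta_k^TB_k\delta_k$ and (1.5) give

$$\prod_{j<k}\tau_j\ge(1-\alpha_2)^k\,\frac{\det B_0}{\|B_k\|^{n-m}}. \tag{4.2}$$

In case (i), (4.1) shows that $\sum\tau_j/M_j<\infty$. By Carleman's inequality, the geometric means of the initial terms of a summable positive sequence are summable. With (4.2), this gives

$$\sum M_k^{-1-(n-m)/k}<\infty.$$

So $\sum1/M_k$ converges over the indices with $M_k\le2^k$. It also converges over the others, which is a contradiction.

In case (ii), as in step 1 of theorem 3.1, $\theta_k$ agrees along the search with a function that is at least as strongly convex as $f$. Fix $k$ and put

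$$e:=-g_k^Td_k/\|d_k\|,\qquad t_l:=\tau_k^l\|d_k\|,\qquad h_l:=t_{l+1}-t_l.$$

Lipschitz continuity gives $g(y_k^l)^Td_k/\|d_k\|\ge-e-Ct_l$. Sum the strong convexity inequalities over the pieces $0,\dots,l$ and use (1.4). With constants independent of $k$ and $l$, we obtain

$$m_0h_l^2\le(e+Ct_l)(t_l+h_l).$$

Hence $e+t_{l+1}\le C_2(e+t_l)$, and $\|\delta_k\|\le C_2^{\,l_k+1}e$. Since $\|\gamma_k\|\le C\|\delta_k\|$ and $\gamma_k^T\delta_k\ge(1-\alpha_2)e\|\delta_k\|$, it follows that $\|\gamma_k\|^2/\gamma_k^T\delta_k\le k^{o(1)}$. The trace identity of the BFGS update yields

$$\operatorname{tr}B_k+\sum_{j<k}\frac{\|g_j\|^2}{g_j^TH_jg_j}=\operatorname{tr}B_0+\sum_{j<k}\frac{\|\gamma_j\|^2}{\gamma_j^T\delta_j}\le k^{1+o(1)}.$$

By (4.1) and the inequality of arithmetic and geometric means,

$$\Big(\prod_{j<k}\tau_j\|g_j\|^2\Big)^{1/k}\le\Big(\frac1k\sum_{j<k}\tau_j\,g_j^TH_jg_j\Big)\Big(\frac1k\sum_{j<k}\frac{\|g_j\|^2}{g_j^TH_jg_j}\Big)\le k^{-1+o(1)}.$$

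But (4.2) and the bound on the trace keep the left hand side away from zero, a contradiction. ∎

Theorems 3.1 and 4.1(i) determine how far Gilbert's boundedness assumption can be relaxed to a growth bound. For compact runs, a nondecreasing bound $M_k$ guarantees $\liminf\epsilon_k=0$ exactly when $\sum1/M_k=\infty$. Neither strong convexity nor the same asymptotic bound on $\|H_k\|$ moves this threshold.

Two degrees of freedom are also the minimum for a compact counterexample. Indeed, if $n-m=1$, then $B_{k+1}=\gamma_k/\delta_k$ is bounded.

The runs of theorem 3.1 satisfy every assumption of part (ii) except the bound on $l_k$. Their failure therefore depends on the breakpoints. The last theorem shows that this bound is sharp among admissible searches. Its breakpoints are chosen iteration by iteration, and we do not claim that they come from fixed functions $J$ and $E$.

**Theorem 4.2 (logarithmically many breakpoints).** *For the objective and constraint of problem I, there is a smooth basis with orthogonal columns having the following property. For all $\alpha_1,\alpha_2$ allowed by the algorithm, there is a bounded feasible run with admissible searches such that*

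$$l_k=O(\log k),\qquad g(x_{k+1})^Td_k=0,\qquad \inf\|g(x_k)\|>0.$$

*Proof.* We work in the plane $\xi_3=0$, where $y_k=x_k$ and $\theta_k=f=z$. We number the iterations from a large index $k_0$.

*1) The iterates.* Let $b:=(3+\sqrt5)/2$, so that $b=(b-1)^2$. Put $a_k:=1$ for even $k$, and $a_k:=b+C/k$ for odd $k$. Starting from a nonzero value, define

$$v_{k+1}:=\frac{a_k}{a_{k+1}-a_k}\,v_k.$$

For even $k$, $|v_{k+2}/v_k|=a_{k+1}/(a_{k+1}-1)^2$. The function $t/(t-1)^2$ has a negative derivative at $b$. We can thus choose $C>0$ so that this ratio is $1-6/k+O(k^{-2})$. Then $|v_k|$ has exact order $k^{-3}$. Set

$$u_k:=\sum_{j\ge k}v_j=O(k^{-2}),\qquad g_k:=a_k(-u_k,1)^T,\qquad \hat d_k:=\operatorname{sgn}(v_k)\,(1,u_{k+1})^T.$$

With $e_k:=a_k|v_k|$, we have

$$g_k^T\hat d_k=-e_k,\qquad g_{k+1}^T\hat d_k=0,\qquad (g_{k+1}-g_k)^T\hat d_{k+1}=0. \tag{4.3}$$

Use the basis (3.4), with $\varphi=5s$ near the arc $-\pi/4\le s\le3\pi/4$ of the unit circle. Choose $\eta>0$ so that $r\eta\cos4s$ equals $1$ near the point of angle $0$, and equals $b+Cz$ near the point of angle $\pi/2$.

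Define $x_k$ by $z=1/k$ and $r\sin4s=a_ku_k$, taking it near the first point for even $k$ and near the second for odd $k$. By (3.5), $g(x_k)=g_k$.

Choose $H_{k_0}$ with $d_{k_0}=\hat d_{k_0}$. Suppose that $d_k$ is a positive multiple of $\hat d_k$ and that the search ends at $x_{k+1}$. The secant equation gives $\gamma_k^Td_{k+1}=-\delta_k^Tg_{k+1}=0$. By (4.3), $d_{k+1}$ is then a positive multiple of $\hat d_{k+1}$. It remains to join $x_k$ to $x_{k+1}$ by an admissible search with $O(\log k)$ pieces.

*2) The search.* Admissibility does not depend on the length of $d_k$, so we use the field $V:=Z^-\hat d_k$. After a quarter turn and a reflection if necessary, the situation is as follows:

- $x_k$ is within $o(1)$ of the point $x^\circ$ of angle $0$ on the unit circle;
- $x_{k+1}$ is within $o(1)$ of the point of angle $\pi/2$ or $3\pi/2$;
- $V=(\cos5s,-\sin5s)^T+O(k^{-2})$ in $C^1$ near the arc $0\le s\le\pi/5$.

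The descent rate $e(y):=-y^TV(y)$ equals $r\sin4s+O(k^{-2})$ in $C^1$, and $e(x_k)=e_k$. When $e(y)\ge e_k$, put

$$\Delta(y):=\frac{2(e(y)-\alpha_1e_k)}{\|V(y)\|^2},\qquad \Psi(y):=y+\Delta(y)V(y).$$

Then $e(y)/2\le\Delta(y)\le3e(y)$ and

$$f(y+tV(y))\le f(y)-\alpha_1e_kt\qquad(0\le t\le\Delta(y)), \tag{4.4}$$

with equality at $t=\Delta(y)$. Define a continuous curve by

$$Y(t):=x_k+t\Delta(x_k)V(x_k)\quad(0\le t\le1),\qquad Y(t+1):=\Psi(Y(t)),$$

and follow it until its angle first reaches $\pi/5$.

Each piece lowers $f$ by $O(e_k)$. So $Y(t)$ remains within $o(1)$ of the unit circle as long as $t=O(\log k)$. There, $\Psi$ maps the angle $s$ to $9s+o(1)$.

At $x^\circ$, $\nabla e^TV$ tends to $4$. In a fixed neighborhood of $x^\circ$, $e$ therefore increases along each piece, and $e(\Psi(y))\ge2e(y)$. As $e_k$ has order $k^{-3}$, the curve leaves that neighborhood at a parameter $O(\log k)$. Outside it, up to the angle $\pi/5$, $e$ is bounded below by a positive constant. Thus $e(Y(t))\ge e_k$ throughout, and the angle $\pi/5$ is reached at a parameter $O(\log k)$.

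For angles $s\in[\pi/36,\pi/5]$, the line through $Y(t)$ directed by $V(Y(t))$ is within $o(1)$ of the line carrying the chord from angle $s$ to angle $9s$. The point $x_{k+1}$ lies on opposite sides of these oriented lines for $s=\pi/36$ and $s=\pi/5$. By continuity, one of the lines, with parameter $t_*$, contains $x_{k+1}$. This point is near the far end of the chord, so it is reached in the positive direction.

Take as breakpoints the points $Y(t_*-j)$, for the integers $0\le j<t_*$, in order of increasing parameter. They satisfy (1.4) by (4.4), and they violate (1.5) because $e\ge e_k$. At $x_{k+1}$, (1.5) holds by (4.3). So does (1.4), since the actual decrease is $1/(k(k+1))$ and the required decrease is $O(k^{-3}\log k)$. ∎
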